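# A short proof of the lifting criterion for the Cayley polytope of Stanley's triangulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cayley polytope of a triangulation is the convex hull of the disjunction over its cells. For Stanley's triangulation of the order polytope of a poset $P$, Qu and Lee proved that big-M lifting of the facets of the cells describes this hull exactly when $P$ is a chain plus one element, and they gave four further equivalent conditions. Their proof uses the facet correspondence of the Cayley trick and two theorems of Early, Kühne, and Monin on sums of alcoved polytopes. We prove all the equivalences without these tools. For a chain plus one element, rounding at one random threshold gives the hull. For any other poset, sorting by level gives two cells and a point certifying that their sum is not alcoved. Separately, we shorten the proofs of two bounds on the facet normals.

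## 1. Introduction

Let $\mathcal P_0,\dots,\mathcal P_n\subset\mathbb R^d$ be full-dimensional polytopes, and put $N_0:=\{0,\dots,n\}$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors of $\mathbb R^n$, and let $\mathbf e_0:=\mathbf 0$. The choice of a point in one of the polytopes is modeled by their *Cayley polytope*
$$\mathcal D:=\operatorname{conv}\Bigl(\bigcup_{k\in N_0}\mathcal P_k\times\{\mathbf e_k\}\Bigr)\subset\mathbb R^{d+n},$$
whose points we write as $(x,z)$. One slice of $\mathcal D$ is a scaled copy of the Minkowski sum of the $\mathcal P_k$. This is the starting point of the Cayley trick (see [5]).

In disjunctive programming (see [1, 13]), one wants an inequality description of $\mathcal D$ without auxiliary variables. A facet is *vertical* if its inequality involves $x$. Qu and Lee [9] asked when all vertical facets arise from facets of the individual $\mathcal P_k$ by *full optimal big-M lifting*, which adds the variables $z_k$ with the best valid coefficients.

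In models of piecewise-linear functions, the $\mathcal P_k$ are the cells of a triangulation (see [6]). For Stanley's triangulation [12] of the order polytope of a poset $P$, Qu and Lee answered their question with six equivalent conditions [10, Theorem 3.6]. Their proof is the only earlier one that we know of. It uses nine lemmas and a bijection between the vertical facets of $\mathcal D$ and the facets of the Minkowski sum. It also relies on two theorems of Early, Kühne, and Monin [3, Theorems A and 5.5]. The first says that a sum of alcoved polytopes is alcoved if all pairwise sums are. The second decides by pattern avoidance when two alcoved simplices have an alcoved sum.

*Contributions.* We prove the six-way equivalence (Theorem 3.3) from the definitions and the basic facts about facets of polytopes. There are two main steps.

- If $P$ is a chain plus one element, we write every solution of the lifted inequalities as an explicit convex combination of vertices of $\mathcal D$ (Lemma 3.1).
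- Otherwise, counting the levels of $P$ gives two simplices (Lemma 2.2), and one explicit point shows that their sum is not alcoved (Lemma 3.2).

These steps close a cycle of implications whose other links are immediate. As a result, we need neither theorem of [3], nor the facet bijection, the rank test for facet normals, or the reduction to subposets used in [10].

Several ingredients are borrowed. Proving a hull description with a common random threshold is a method of Bertsimas, Teo, and Vohra [2], close to Zuckerberg's geometric method (see [4]). The partition into levels is Mirsky's [7]. The two configurations in Lemma 2.2, and the cycles that they give in the linear extension graph, appear in [10], where they are obtained differently. The functionals in Lemma 3.2 occur, up to sign and labeling, in [10, Example 3.9] and [3, Example 3.7].

*Outline.* Section 2 gives the definitions and two lemmas on linear extensions. Section 3 proves the theorem. Section 4, which is not needed for the theorem, reproves two coefficient bounds of [10]. For sums of staircase simplices that do not come from a poset, see [11].

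*Notation.* We write $[d]:=\{1,\dots,d\}$, $\mathbf e_i$ for a unit vector, $\mathbf e_S$ for the indicator vector of a set $S$, and $\mathbf e$ for the all-ones vector.

## 2. Preliminaries

### 2.1. Linear extensions and staircase simplices

Let $P$ be a poset on $V:=[d]$, with linear extensions $\sigma^0,\dots,\sigma^n$. We adjoin a least element $0$ and a greatest element $d+1$, with the constant coordinates $x_0:=0$ and $x_{d+1}:=1$. For a linear extension $\sigma=(\sigma_1,\dots,\sigma_d)$, put $\sigma_0:=0$, $\sigma_{d+1}:=d+1$, and
$$\Delta_\sigma:=\{x\in\mathbb R^d:\ x_{\sigma_0}\le x_{\sigma_1}\le\dots\le x_{\sigma_{d+1}}\}.$$
This is a $d$-simplex. The displayed inequalities describe its facets, and its vertices are the indicator vectors of the final segments of $(\sigma_1,\dots,\sigma_d)$. Hence, for distinct $i,j$, at least one of which is in $V$,
$$\max_{x\in\Delta_\sigma}(x_i-x_j)=\begin{cases}0&\text{if $i$ precedes $j$ in }\sigma,\\ 1&\text{otherwise.}\end{cases}\tag{2.1}$$

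The simplices $\Delta_k:=\Delta_{\sigma^k}$, $k\in N_0$, form *Stanley's triangulation*. From now on $\mathcal D$ is their Cayley polytope, and $M(P):=\sum_{k\in N_0}\Delta_k$. Both are full dimensional: $M(P)$ contains $\Delta_0$, and $\mathcal D$ contains $\Delta_0\times\{\mathbf 0\}$ and all the points $(\mathbf 0,\mathbf e_k)$. The graph $G(P)$ has the linear extensions as vertices, with $\sigma$ and $\tau$ adjacent when $\dim(\Delta_\sigma\cap\Delta_\tau)=d-1$.

### 2.2. Facets and alcoved polytopes

A full-dimensional polytope is the solution set of its facet-describing inequalities, and each of them appears, up to positive scaling, in every finite inequality description of the polytope (see [14, Chapter 2]). Facet normals point outward. The polytope is *alcoved* if each facet normal is a positive multiple of some $\pm\mathbf e_i$ or $\mathbf e_i-\mathbf e_j$, with $i\ne j$ in $V$.

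### 2.3. Adjacent linear extensions and levels

The first lemma is [10, Lemma 2.2], with a shorter proof.

**Lemma 2.1.** *Two linear extensions $\sigma,\tau$ are adjacent in $G(P)$ if and only if they differ by a swap of two consecutive entries.*

*Proof.* If they differ by a swap of consecutive entries $a,b$, then $\Delta_\sigma\cap\Delta_\tau$ is the facet $x_a=x_b$ of $\Delta_\sigma$.

Conversely, a convex set of dimension $d-1$ is not covered by finitely many subspaces of dimension $d-2$. So $\Delta_\sigma\cap\Delta_\tau$ contains a point with at most one pair of equal coordinates among $x_1,\dots,x_d$. Both $\sigma$ and $\tau$ sort this point. Hence they differ only in the order of that pair, which is consecutive in both. ∎

**Lemma 2.2.** *Suppose that $V\setminus\{y\}$ is not a chain for any $y\in V$. Then $P$ has linear extensions $\sigma,\tau$ of one of the following forms, where $L,I,U$ are possibly empty sequences:*

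*(i) $\sigma=(L,a,b,c,U)$ and $\tau=(L,c,b,a,U)$;*

*(ii) $\sigma=(L,a,b,I,a',b',U)$ and $\tau=(L,b,a,I,b',a',U)$.*

*Proof.* The *level* of $v\in V$ is the largest size of a chain in $V$ with top element $v$. Every listing of $V$ by nondecreasing level is a linear extension. By hypothesis no chain has $d-1$ elements, so there are at most $d-2$ levels. Thus some level contains three elements, which gives (i), or two levels contain two elements each, which gives (ii). ∎

## 3. Vertical facets and big-M lifting

We first compute the lifted inequalities, and then determine when they suffice.

### 3.1. The lifted inequalities of Stanley's triangulation

Put $z_0:=1-\sum_{k=1}^n z_k$. If $\alpha^{\mathsf T}x\le\beta$ is valid for $\Delta_k$, its *full optimal big-M lifting* [9, 10] is
$$\alpha^{\mathsf T}x+\sum_{s\in N_0\setminus\{k\}}M_sz_s\le\beta,\qquad M_s:=\min_{x\in\Delta_s}\,(\beta-\alpha^{\mathsf T}x).$$
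It holds on each $\Delta_s\times\{\mathbf e_s\}$, and hence on $\mathcal D$. By (2.1), the lifting of a facet-describing inequality $x_i\le x_j$ of $\Delta_k$ is
$$x_i-x_j\le\sum\{z_s:\ j\text{ precedes }i\text{ in }\sigma^s\}.\tag{3.1}$$
Renumbering the linear extensions only permutes $z_0,\dots,z_n$, both in $\mathcal D$ and in (3.1). We may therefore choose any numbering.

### 3.2. When the liftings describe all vertical facets

Suppose that $V\setminus\{y\}$ is a chain, and let $C$ be this chain together with $0$ and $d+1$. The elements below $y$ form an initial segment of $C$, and those above $y$ form a final segment. The linear extensions arise by inserting $y$ anywhere between these two segments. So there are consecutive elements $c_0,c_1,\dots,c_{n+1}$ of $C$ such that, after renumbering,
$$\sigma^k\text{ is obtained from $C$ by inserting $y$ between $c_k$ and }c_{k+1}\qquad(k\in N_0).\tag{3.2}$$
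Put $Z_k:=\sum_{s<k}z_s$, so that $Z_0=0$ and $Z_{n+1}=1$. By (3.1), the facet-describing inequalities $x_{c_k}\le x_y$ and $x_y\le x_{c_{k+1}}$ of $\Delta_k$ lift to
$$x_{c_k}\le x_y+Z_k,\qquad x_y+Z_{k+1}-1\le x_{c_{k+1}}\qquad(k\in N_0).\tag{3.3}$$

**Lemma 3.1.** *If $V\setminus\{y\}$ is a chain, then $\mathcal D$ is the set of points $(x,z)$ such that $z_0,\dots,z_n\ge0$, $x$ is nondecreasing along $C$, and (3.3) holds.*

*Proof.* These conditions are valid for $\mathcal D$. Conversely, let $(x,z)$ satisfy them. The cases $k=0$ and $k=n$ of (3.3) give $x_{c_0}\le x_y\le x_{c_{n+1}}$, so $x\in[0,1]^d$.

Choose $u$ uniformly from $(0,1]$. Let $k\in N_0$ be the index with $Z_k<u\le Z_{k+1}$, and let $\theta\in(0,1]$ be congruent to $x_y+u$ modulo $1$. Put $X_i:=1$ if $x_i\ge\theta$, and $X_i:=0$ otherwise. The index $k$ equals $s$ with probability $z_s$, and $\theta$ is uniform on $(0,1]$. Hence $(X,\mathbf e_k)$ has expectation $(x,z)$, and by convexity it suffices to show that $X\in\Delta_k$.

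The vector $X$ is nondecreasing along $C$, with $X_0=0$ and $X_{d+1}=1$. For the coordinate $y$, we apply (3.3).

- If $x_y+u\le1$, then $\theta=x_y+u>x_y+Z_k\ge\max\{x_y,x_{c_k}\}$, so $X_{c_k}=X_y=0$.
- If $x_y+u>1$, then $\theta=x_y+u-1\le x_y+Z_{k+1}-1\le\min\{x_y,x_{c_{k+1}}\}$, so $X_y=X_{c_{k+1}}=1$.

In both cases $X_{c_k}\le X_y\le X_{c_{k+1}}$. By (3.2), $X\in\Delta_k$. ∎

**Lemma 3.2.** *If $\sigma,\tau$ have form (i) or (ii) of Lemma 2.2, then $Q:=\Delta_\sigma+\Delta_\tau$ is not alcoved.*

*Proof.* Define $p\in\mathbb R^d$ by listing its coordinates in the order of $\sigma$:
$$\text{(i)}\quad p:=(\underbrace{0,\dots,0}_{L},\ \underbrace{0,1,0}_{a,b,c},\ \underbrace{2,\dots,2}_{U}),$$
$$\text{(ii)}\quad p:=(\underbrace{0,\dots,0}_{L},\ \underbrace{1,0}_{a,b},\ \underbrace{1,\dots,1}_{I},\ \underbrace{2,1}_{a',b'},\ \underbrace{2,\dots,2}_{U}).$$
Then $p\in[0,2]^d$. Moreover, $p_i\le p_j$ if $i$ precedes $j$ in both $\sigma$ and $\tau$, and $|p_i-p_j|\le1$ if $\sigma$ and $\tau$ order $i,j$ differently.

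On $Q$, each coordinate ranges over $[0,2]$. By (2.1), the maximum of $x_i-x_j$ on $Q$ is the number of extensions among $\sigma,\tau$ in which $j$ precedes $i$. So $p$ satisfies every valid inequality for $Q$ with normal $\pm\mathbf e_i$ or $\mathbf e_i-\mathbf e_j$. If $Q$ were alcoved, it would therefore contain $p$. We show that it does not.

In case (i), the function $x_b-x_a-x_c$ is at most $0$ on both simplices, and hence on $Q$. At $p$ it equals $1$.

In case (ii), the function
$$(x_a-x_b)+(x_{a'}-x_{b'})=(x_a-x_{b'})+(x_{a'}-x_b)$$
is at most $0$ on $\Delta_\sigma$ by the left side, and at most $1$ on $\Delta_\tau$ by the right side. So it is at most $1$ on $Q$. At $p$ it equals $2$. ∎

**Theorem 3.3** (Qu and Lee [10, Theorem 3.6]). *For a poset $P$ on $V=[d]$, the following are equivalent.*

1. *Each vertical facet of $\mathcal D$ is described by the full optimal big-M lifting of an inequality that describes a facet of some $\Delta_k$.*
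2. *Each facet normal of $M(P)$ is a facet normal of some $\Delta_k$.*
3. *$M(P)$ is alcoved.*
4. *$\Delta_j+\Delta_k$ is alcoved for all distinct $j,k\in N_0$.*
5. *$G(P)$ has no cycle.*
6. *$V\setminus\{y\}$ is a chain for some $y\in V$.*

*Thus, whenever (6) fails, some vertical facet of $\mathcal D$ is not obtained by lifting a facet of any $\Delta_k$.*

*Proof.* We show $(6)\Rightarrow(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(4)\Rightarrow(6)$ and $(5)\Leftrightarrow(6)$.

$(6)\Rightarrow(1)$. If $n=0$, then $\mathcal D=\Delta_0$ and (1) is clear. Let $n\ge1$. By Lemma 3.1, a vertical facet is described by one of the liftings (3.3), or by $x_i\le x_j$ with $i,j$ consecutive in $C$. In the latter case, $y$ separates $i$ from $j$ in at most one linear extension, so $x_i\le x_j$ describes a facet of some $\Delta_k$. By (3.1), this inequality is its own lifting.

$(1)\Rightarrow(2)$. Let $\bar z:=\mathbf e/(n+1)$. The points of $\mathcal D$ are the convex combinations $\sum_k z_k(x^k,\mathbf e_k)$ with $x^k\in\Delta_k$. Hence
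$$\{x:(x,\bar z)\in\mathcal D\}=\tfrac1{n+1}M(P).$$
Substituting $z=\bar z$ in the facet-describing inequalities of $\mathcal D$ gives a description of this polytope. By (1), each inequality in it that involves $x$ has as its normal a facet normal of some $\Delta_k$. Up to positive scaling, these normals include all facet normals of $M(P)$.

$(2)\Rightarrow(3)$. Every $\Delta_k$ is alcoved.

$(3)\Rightarrow(4)$. Write $M(P)=Q+R$ with $Q:=\Delta_j+\Delta_k$. Let $F$ be a facet of $Q$ with normal $\alpha$, and let $r$ maximize $\alpha^{\mathsf T}x$ over $R$. The $(d-1)$-dimensional set $F+r$ consists of maximizers of $\alpha^{\mathsf T}x$ over $M(P)$. So $\alpha$ is a facet normal of $M(P)$, and by (3) it has the required form.

$(4)\Rightarrow(6)$. If (6) fails, then (4) fails by Lemmas 2.2 and 3.2.

$(5)\Leftrightarrow(6)$. If (6) holds, then $G(P)$ is the path $\sigma^0,\dots,\sigma^n$, by (3.2) and Lemma 2.1. If (6) fails, take $\sigma,\tau$ from Lemma 2.2. The pairs that they order differently are incomparable. In case (i), permuting $a,b,c$ gives six linear extensions. In case (ii), swapping the two pairs independently gives four. By Lemma 2.1, these form a cycle in $G(P)$. ∎

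## 4. Coefficient bounds for posets close to a chain

Let $\ell=\ell(P)$ be the smallest size of a set $E\subset V$ whose complement is a chain. Let $\delta_\ell$ be the largest absolute determinant of an $\ell\times\ell$ zero-one matrix. An integer vector is *primitive* if its entries have greatest common divisor one.

We reprove the upper bounds in [10, Theorems 4.6 and 4.17]. The determinant expansion below is the one used in [10]. What changes is that Lemma 4.1 replaces [10, Lemmas 4.4 and 4.5], and that the case $\ell=2$ no longer needs a classification of the facet normals. We do not reprove that classification or the lower bounds of [10].

Fix such a set $E$. In this section, $C:=V\setminus E$ has the elements $c_1,\dots,c_m$ in increasing order, and $c_0:=0$, $c_{m+1}:=d+1$. For a facet normal $\alpha$ of $M(P)$, put
$$W_\pm:=\sum_{v\in E}\max\{\pm\alpha_v,0\}.$$
Let $F_k$ be the face of $\Delta_k$ on which $\alpha^{\mathsf T}x$ is largest. The facet of $M(P)$ with normal $\alpha$ is then $\sum_kF_k$.

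**Lemma 4.1.** *If $\alpha$ is a primitive facet normal of $M(P)$ with $\|\alpha\|_\infty\ge2$, then $-W_+\le\alpha_c\le W_-$ for all $c\in C$. Hence $\|\alpha\|_\infty\le\max\{W_+,W_-\}$.*

*Proof.* Suppose that $\alpha_{c_i}>W_-$. Let $x\in F_k$, and put $g:=x_{c_{i+1}}-x_{c_i}$. Raise to the value $x_{c_{i+1}}$ the coordinates of $c_i$ and of all elements between $c_i$ and $c_{i+1}$ in $\sigma^k$. The point stays in $\Delta_k$, and $\alpha^{\mathsf T}x$ grows by at least $(\alpha_{c_i}-W_-)g$. So $g=0$.

Thus $x_{c_i}=x_{c_{i+1}}$ on every $F_k$. It follows that $\alpha$ is parallel to $\mathbf e_{c_i}-\mathbf e_{c_{i+1}}$, or to $\mathbf e_{c_m}$ if $i=m$. This contradicts $\|\alpha\|_\infty\ge2$. The lower bound follows in the same way, by lowering coordinates to $x_{c_{i-1}}$. ∎

**Theorem 4.2** (Qu and Lee [10]). *Let $\alpha$ be a primitive facet normal of $M(P)$.*

*(a) If $\ell\ge1$, then $\|\alpha\|_\infty\le\delta_\ell\binom{d-1}{\ell-1}$.*

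*(b) If $d\ge3$ and $\ell\le2$, then $\|\alpha\|_\infty\le d-2$.*

*Proof.* We may assume that $\|\alpha\|_\infty\ge2$, so that $\ell\ge2$ by Theorem 3.3. The space $\alpha^\perp$ is spanned by differences of two vertices of a common $F_k$. Up to sign, each difference is the indicator vector of a run of consecutive entries of $\sigma^k$. Let the rows of the $(d-1)\times d$ matrix $A$ be a basis of $\alpha^\perp$ made of such vectors.

The submatrix $A_C$ with columns $c_1,\dots,c_m$ has consecutive ones in each row. All square minors of such a matrix lie in $\{0,\pm1\}$ (see [8]). The signed maximal minors of $A$ form a nonzero integer vector in $\ker A$, which is an integer multiple of $\alpha$. Therefore
$$|\alpha^{\mathsf T}\mathbf e_S|\le\left|\det\begin{pmatrix}A\\ \mathbf e_S^{\mathsf T}\end{pmatrix}\right|\qquad(S\subset E).\tag{4.1}$$

(a) Expand this determinant along the $m=d-\ell$ columns in $C$, where the last row is zero. There are at most $\binom{d-1}{m}=\binom{d-1}{\ell-1}$ nonzero terms, each of absolute value at most $\delta_\ell$. This bounds $W_+$ and $W_-$, and Lemma 4.1 gives (a).

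(b) Here $E=\{a,b\}$. Let $\nu_j\in\{0,\pm1\}$ be $(-1)^j$ times the determinant of $A_C$ without row $j$, so that $\nu^{\mathsf T}A_C=0$. With $A_a,A_b$ the other two columns of $A$, the expansion of (4.1) gives
$$|\alpha_a|\le|\nu^{\mathsf T}A_b|,\qquad|\alpha_b|\le|\nu^{\mathsf T}A_a|,\qquad|\alpha_a+\alpha_b|\le|\nu^{\mathsf T}(A_a-A_b)|.$$
No column of $A$ is zero, because $\alpha$ is not parallel to a unit vector. So $\nu^{\mathsf T}A_C=0$ forces $\nu\ne\pm\mathbf e$, and hence $|\alpha_a|,|\alpha_b|\le d-2$.

By Lemma 4.1, we are done unless $\alpha_a\alpha_b>0$ and $|\alpha_a+\alpha_b|=d-1$. In that case every row of $A$ has exactly one $1$ in the columns $a,b$. Also, one of $W_+,W_-$ is zero, so by Lemma 4.1 the entries $\alpha_c$, $c\in C$, are all nonnegative or all nonpositive. For $c\in C$, take a row with a $1$ in column $c$. Its orthogonality to $\alpha$ gives $|\alpha_c|\le\max\{|\alpha_a|,|\alpha_b|\}\le d-2$. ∎

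## References

[1] E. Balas, *Disjunctive Programming*, Springer, 2018.

[2] D. Bertsimas, C. Teo, and R. Vohra, *On dependent randomized rounding algorithms*, Oper. Res. Lett., 24 (1999), pp. 105–114.

[3] N. Early, L. Kühne, and L. Monin, *When alcoved polytopes add*, arXiv:2501.17249, 2025.

[4] A. Gupte, T. Kalinowski, F. Rigterink, and H. Waterer, *Extended formulations for convex hulls of graphs of bilinear functions*, arXiv:1702.04813, 2017.

[5] B. Huber, J. Rambau, and F. Santos, *The Cayley trick, lifting subdivisions and the Bohne–Dress theorem on zonotopal tilings*, J. Eur. Math. Soc., 2 (2000), pp. 179–198.

[6] J. Lee and D. Wilson, *Polyhedral methods for piecewise-linear functions I: the lambda method*, Discrete Appl. Math., 108 (2001), pp. 269–285.

[7] L. Mirsky, *A dual of Dilworth's decomposition theorem*, Amer. Math. Monthly, 78 (1971), pp. 876–877.

[8] G. L. Nemhauser and L. A. Wolsey, *Integer and Combinatorial Optimization*, Wiley, 1988.

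[9] Y. Qu and J. Lee, *On disjunction convex hulls by lifting*, arXiv:2407.15244, 2024.

[10] Y. Qu and J. Lee, *On the facets of the Cayley polytope of Stanley's triangulation*, arXiv:2610.35668, 2026.

[11] Y. Qu and J. Lee, *Facet normals of Minkowski sums of staircase simplices*, arXiv:2610.35689, 2026.

[12] R. P. Stanley, *Two poset polytopes*, Discrete Comput. Geom., 1 (1986), pp. 9–23.

[13] J. P. Vielma, *Small and strong formulations for unions of convex sets from the Cayley embedding*, arXiv:1704.03954, 2017.

[14] G. M. Ziegler, *Lectures on Polytopes*, Springer, 1995.
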